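# ON THE CRITICAL MOMENT OF GIRSANOV WEIGHTS AND THE EXACT $L_P$-CONVERGENCE EXPONENT OF THE PARTICLE FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the critical moment order of the Girsanov likelihood ratio between two stochastic differential equations (SDEs) with the same invertible, state-independent dispersion. Under a growth condition on the derivatives of the coefficients, it is given by a ratio of two deterministic actions, although the noise is not small. This yields the exact $L_p$-convergence exponent of the Girsanov particle filter over a fixed horizon, with a known initial state, multinomial resampling and no time discretization. We evaluate it for two classes of models with Lipschitz importance drifts and, for example, linear Gaussian measurements. Suppose that the drift has a dissipative, homogeneous, superlinear leading part and that there are at least two steps. Then the Monte Carlo rate fails for $p>6$, and it holds for all $2\le p<6$ exactly when the leading part is a gradient. For the Lorenz models, the largest mean square error over the steps is $\exp(-\Theta(\sqrt{\log N}))$ with $N$ particles.

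***Index Terms*—** Girsanov theorem, particle filter, moment explosion, convergence rate, action functional

## 1. INTRODUCTION

This article concerns the Girsanov theorem based particle filter [1, 2] for the model

$$dX(t)=f(X(t),t)\,dt+L(t)\,dB(t),\qquad y_k\sim\rho_k(y_k\mid X(t_k)),\tag{1}$$

where $X(0)=x_0\in\mathbb R^n$, $0=t_0<\dots<t_M$, and the measurements $y_1,\dots,y_M$ are fixed. The filter simulates an SDE with another drift $g$ and weights the paths by a stochastic exponential.

Särkkä and Moulines [1], building on [3], obtained the rate $N^{-1/2}$ in $L_p$ when the $p$th moment of the weight is bounded uniformly in the starting point. They pointed out that this is hard to check for non-linear SDEs and that the uniformity might be unnecessary. General bounds for importance sampling with unbounded weights [4, 5] also take the moments as given. The underlying question is which moments a Girsanov weight has.

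Conditions of Novikov type [6] are only sufficient, and they fail for a superlinear drift such as $-x^3$ with a Brownian importance process. Exact thresholds are known for special families, such as affine models and other stochastic volatility models [7, 8]. The recent multidimensional criteria in [9] concern the martingale property and not higher moments. In control theory, exponential moments are tied to deterministic energy gains, exactly for linear systems [10] and in the small-noise limit for non-linear ones [11]. Small-noise limits are also a standard tool in the analysis of importance sampling [12].

We show that a deterministic problem gives the exact threshold for non-linear SDEs at a fixed noise level, and that this threshold determines the convergence exponent of the filter (Theorem 2). To our knowledge this characterization is new. The required growth condition covers Lipschitz, energy-conserving quadratic and strongly dissipative polynomial drifts, and the exponent in it cannot be improved. We then solve the problem geometrically for dissipative drifts (Theorem 8) and find the sub-polynomial rate for the Lorenz models (Theorem 9).

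The proof uses the entropy representation of Föllmer [13, 14]. The related formula of Boué and Dupuis [15] was applied to moment explosions by Gassiat [16]. The additional ingredient here is a pathwise smoothing whose cost is negligible compared with the action. The passage from moments to particle errors uses familiar truncation and single-large-weight arguments, which we give in full.

## 2. THE PARTICLE FILTER

We take each $\rho_k(y_k\mid\cdot)$ to be positive and bounded. Constant factors do not affect the filter, so we write it as $\rho_k=e^{-c_k}$ with $c_k\ge0$. The importance drift $g(x,x',t)$ may depend on the measurements and on the starting point $x'$ of the current step.

**Algorithm 1** (Girsanov particle filter [2]). *Set $x_0^{(i)}=x_0$ for $i=1,\dots,N$. For $k=1,\dots,M$:*

1. *Independently for each $i$, solve on $[t_{k-1},t_k]$*
$$dS(t)=g(S(t),x_{k-1}^{(i)},t)\,dt+L(t)\,dB^{(i)}(t),\qquad S(t_{k-1})=x_{k-1}^{(i)},\tag{2}$$
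*and set $\tilde x_k^{(i)}=S(t_k)$.*

2. *With $v=L^{-1}(f-g)$ evaluated along this path, compute*
$$z_k^{(i)}=\exp\Big(\int_{t_{k-1}}^{t_k}v\cdot dB^{(i)}-\frac12\int_{t_{k-1}}^{t_k}|v|^2dt\Big),\qquad w_k^{(i)}=z_k^{(i)}\rho_k(\tilde x_k^{(i)}).\tag{3}$$

3. *Let $\tilde\eta_k^N$ be the probability measure with masses proportional to $w_k^{(i)}$ at the points $\tilde x_k^{(i)}$.*

4. *Draw $x_k^{(1)},\dots,x_k^{(N)}$ independently from $\tilde\eta_k^N$, and let $\eta_k^N$ be their empirical measure.*

Let $\eta_k$ be the law of $X(t_k)$ given $y_1,\dots,y_k$. We study the error

$$e_p(N)=\max_{k\le M}\ \sup_{\|\phi\|_\infty\le1}\mathrm E\big|\eta_k^N(\phi)-\eta_k(\phi)\big|^p,\qquad p\ge2.$$

The Monte Carlo rate means $e_p(N)=O(N^{-p/2})$. Positive constants $c,C$ may change from line to line and never depend on $N$ or on the test function.

## 3. VARIATIONAL INTERPRETATION

Let $P_k$ be the law of the path that follows (1) up to $t_{k-1}$ and (2) from there to $t_k$. Let $\mu_k$ be the probability measure proportional to $\exp(-\sum_{j<k}c_j(X(t_j)))\,P_k$. If $\mathrm E_x$ denotes expectation over one importance step started at $x$, then

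$$\mu_k(w_k^a)=\int\mathrm E_x[w_k^a]\,\eta_{k-1}(dx).$$

For a continuous path $x(\cdot)$ and a square integrable function $b$, put $A_0=0$ and

$$\begin{aligned}A_k(x,b)&=\frac12\int_0^{t_k}\big|L^{-1}\big(b-f(x(t),t)\big)\big|^2dt+\sum_{j=1}^kc_j(x(t_j)),\\ G_k(x,b)&=A_{k-1}(x,b)+\frac12\int_{t_{k-1}}^{t_k}\big|L^{-1}\big(b-g(x(t),x(t_{k-1}),t)\big)\big|^2dt.\end{aligned}$$

Let $\mathcal H_k$ consist of the absolutely continuous paths $\gamma$ on $[0,t_k]$ with $\gamma(0)=x_0$ and $\dot\gamma\in L_2$. For these paths write $A_k(\gamma)=A_k(\gamma,\dot\gamma)$ and $G_k(\gamma)=G_k(\gamma,\dot\gamma)$. These are the Freidlin–Wentzell actions [17] of the posterior and of the proposal. Define

$$\theta_k=\lim_{r\to\infty}\ \inf\Big\{\frac{A_k(\gamma)}{G_k(\gamma)}:\gamma\in\mathcal H_k,\ G_k(\gamma)\ge r\Big\},\qquad \alpha_k=\frac1{1-\theta_k}.\tag{4}$$

Along bounded paths that oscillate ever faster, the ratio tends to one. Hence $\theta_k\in[0,1]$ and $\alpha_k\in[1,\infty]$.

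The actions are linked to the weight as follows. Suppose that $dX=b\,dt+L\,dB$ under a law $\nu\ll P_k$, where $B$ is a $\nu$-Brownian motion. Let $Lu$ be $b$ minus the drift under $P_k$. The Brownian motion in (3) then has the differential $dB+u\,dt$. Since $v\cdot u-\frac12|v|^2=\frac12|u|^2-\frac12|u-v|^2$, we get

$$\begin{aligned}G_k(X,b)&=\frac12\int_0^{t_k}|u|^2dt+\sum_{j<k}c_j(X(t_j)),\\ \log w_k&=G_k(X,b)-A_k(X,b)+\int_{t_{k-1}}^{t_k}v\cdot dB.\end{aligned}\tag{5}$$

## 4. $L_P$ CONVERGENCE THEORY

Our main result is as follows.

**Theorem 2.** *Assume that*

1. *The coefficients are Borel measurable. The functions $L(t)$, $L(t)^{-1}$, $f(0,t)$ and $g(0,0,t)$ are bounded, and neither (1) nor (2) explodes from any starting point.*

2. *The functions $f,g,c_k$ are locally Lipschitz in the space variables, and their spatial gradients satisfy, almost everywhere,*
$$|\nabla f(x,t)|+|\nabla c_k(x)|\le K(x),\qquad|\nabla g(x,x',t)|\le K(x)+K(x').$$
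*Here $K\ge1$ is continuous and $K(x+z)\le CK(x)(1+|z|)^s$ for some $s\ge0$.*

3. *For some $\delta\in(0,1)$, all $k\le M$ and all $\gamma\in\mathcal H_k$,*
$$\max_tK(\gamma(t))\le C\big(1+A_k(\gamma)+G_k(\gamma)\big)^{1-\delta}.\tag{6}$$

*Then for every $k\le M$ and $a>1$,*

$$\mu_k(w_k^a)<\infty\ \text{ if }a<\alpha_k,\qquad\mu_k(w_k^a)=\infty\ \text{ if }a>\alpha_k.\tag{7}$$

*Let $\alpha=\min_{k\le M}\alpha_k$ and $p\ge2$. Then $e_p(N)\le C(N^{-p/2}+N^{1-a})$ whenever $1<a<\alpha$, and*

$$\liminf_{N\to\infty}\frac{-\log e_p(N)}{\log N}=\min\Big\{\frac p2,\ \alpha-1\Big\}.\tag{8}$$

*In particular, the Monte Carlo rate holds if $p<2(\alpha-1)$ and fails if $p>2(\alpha-1)$.*

For $k=1$ and $c_1=0$, (7) gives the critical moment of the stochastic exponential itself.

The assumptions are in force throughout this section. By the Girsanov theorem for non-explosive diffusions [18, Ch. 7], both SDEs have path laws equivalent to the driftless one, and $z_k$ is their likelihood ratio. In the next three lemmas we fix $k$ and omit it from $A_k$ and $G_k$. The first lemma is deterministic.

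**Lemma 3.** *There are $\beta\in(0,1/2)$ and $s'<\infty$ with the following property. Let $x(t)=x_0+\int_0^tb\,dr+Y(t)$, where $b\in L_2$, $Y(0)=0$, and $|Y(t)-Y(r)|\le\Xi|t-r|^\beta$ with $\Xi\ge1$. Let $\xi$ solve $\xi(t)=Y(t)-\lambda\int_0^t\xi\,dr$, and put $\gamma=x-\xi$. Suppose that $\lambda=\max_tK(x(t))$ or $\lambda=\max_tK(\gamma(t))$. Then $\gamma\in\mathcal H_k$, and for every $\varepsilon>0$,*

$$|A(x,b)-A(\gamma)|+|G(x,b)-G(\gamma)|\le\varepsilon\big(A(\gamma)+G(\gamma)\big)+C_\varepsilon\Xi^{s'},\tag{9}$$

*where $C_\varepsilon$ does not depend on $b$ or $Y$.*

*Proof.* Choose $\beta<1/2$ with $2(1-\beta)(1-\delta)<1$. We have

$$\xi(t)=e^{-\lambda t}Y(t)+\lambda\int_0^te^{-\lambda(t-r)}\big(Y(t)-Y(r)\big)\,dr,$$

so $|\xi|\le2\Xi\lambda^{-\beta}\le2\Xi$. Also $\dot\gamma=b+\lambda\xi$, so $\gamma\in\mathcal H_k$.

Put $K_*=\max_tK(\gamma(t))$. By assumption 2, $K\le C\Xi^sK_*$ on each segment from $\gamma(t)$ to $x(t)$, and $c\,\Xi^{-s}K_*\le\lambda\le C\Xi^sK_*$. Consequently $|\dot\gamma-b|$, and the changes in $f$, $g$ and $c_j$ caused by replacing $x$ with $\gamma$, are all at most

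$$D=C\,\Xi^{1+2s}K_*^{1-\beta}.$$

We may take $D\ge1$. With $E=A(\gamma)+G(\gamma)$, expanding the squares bounds the left side of (9) by

$$C(D\sqrt E+D^2)\le\tfrac\varepsilon2E+C_\varepsilon D^2.$$

By (6), $D^2\le C\,\Xi^{2+4s}(1+E)^{2(1-\beta)(1-\delta)}$. The last exponent is less than one, so Young's inequality gives (9). □

We apply the lemma with $Y=\int L\,dB$. By Kolmogorov's criterion, $\Xi$ can then be chosen as a function of $B$ with finite moments of all orders.

**Lemma 4.** *If $1<a<\alpha_k$, then $\mu_k(w_k^a)<\infty$.*

*Proof.* Let $\Psi=a\log w_k-\sum_{j<k}c_j(X(t_j))$. We must show that $P_k(e^\Psi)<\infty$. For large $r$ define

$$\Omega_r=\{|\Psi|\le r,\ \max_t|X(t)|\le r\},\qquad I_r=P_k(e^\Psi1_{\Omega_r}),\qquad\nu=I_r^{-1}e^\Psi1_{\Omega_r}P_k.$$

The relative entropy $H(\nu\mid P_k)=\mathrm E_\nu\Psi-\log I_r$ is finite. By the finite-entropy Girsanov theorem [13, 14], $X$ has under $\nu$ an adapted drift $b$ as in (5), and

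$$\tfrac12\,\mathrm E_\nu\int_0^{t_k}|u|^2dt\le H(\nu\mid P_k).$$

Under $\nu$ the process $v$ is bounded, so the stochastic integral in (5) has mean zero. Therefore

$$\log I_r\le\mathrm E_\nu\big[(a-1)G(X,b)-aA(X,b)\big].\tag{10}$$

Apply Lemma 3 to each realization, with $\lambda=\max_tK(X(t))$. The resulting $\gamma$ is not adapted, but we only use a pathwise inequality. The integrand in (10) is at most

$$(a-1+a\varepsilon)G(\gamma)-a(1-\varepsilon)A(\gamma)+aC_\varepsilon\Xi^{s'}.$$

Since $(a-1)/a<\theta_k$, we can choose $\varepsilon\in(0,1)$ with $(a-1+a\varepsilon)/(a-a\varepsilon)<\theta_k$. By (4), the sum of the first two terms is then bounded above on $\mathcal H_k$. The law of $\Xi$ does not depend on $r$. Hence $\sup_rI_r<\infty$, and monotone convergence finishes the proof. □

**Lemma 5.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\gamma\in\mathcal H_k$ and $\Delta=\varepsilon(A(\gamma)+G(\gamma))+C_\varepsilon$,*

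$$\mu_k\big(\log w_k\ge G(\gamma)-A(\gamma)-\Delta\big)\ge e^{-G(\gamma)-\Delta}.\tag{11}$$

*Proof.* Let $\lambda=\max_tK(\gamma(t))$, and let $\nu$ be the law of

$$X=\gamma+\xi,\qquad d\xi=-\lambda\xi\,dt+L\,dB,\qquad\xi(0)=0.\tag{12}$$

This law is equivalent to $P_k$, and its drift is $b=\dot\gamma-\lambda\xi$. The normalizing constant of $\mu_k$ is at most one, so the Girsanov theorem and (5) give

$$\frac{d\mu_k}{d\nu}\ge\exp\Big(-G(X,b)-\int_0^{t_k}u\cdot dB\Big).$$

Consider

$$D=|A(X,b)-A(\gamma)|+|G(X,b)-G(\gamma)|+\Big|\int_0^{t_k}u\cdot dB\Big|+\Big|\int_{t_{k-1}}^{t_k}v\cdot dB\Big|.$$

Both stochastic integrals have quadratic variation at most $4(A(X,b)+G(X,b))$. Lemma 3, the Itô isometry and Young's inequality thus give

$$\mathrm E_\nu D\le\tfrac\varepsilon2\big(A(\gamma)+G(\gamma)\big)+C_\varepsilon.$$

The event $D\le2\mathrm E_\nu D$ has $\nu$-probability at least $1/2$. On it we use $\log w_k\ge G(\gamma)-A(\gamma)-D$ and $d\mu_k/d\nu\ge e^{-G(\gamma)-D}$. This gives (11) after enlarging $C_\varepsilon$. □

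For the particle system we use Rosenthal's inequalities [19]. For independent $\chi_i\ge0$, $p\ge2$ and $q\ge1$, they state that

$$\begin{aligned}\mathrm E\Big|\sum(\chi_i-\mathrm E\chi_i)\Big|^p&\le C\Big[\Big(\sum\mathrm E\chi_i^2\Big)^{p/2}+\sum\mathrm E\chi_i^p\Big],\\ \mathrm E\Big(\sum\chi_i\Big)^q&\le C\Big[\Big(\sum\mathrm E\chi_i\Big)^q+\sum\mathrm E\chi_i^q\Big].\end{aligned}\tag{13}$$

**Lemma 6.** *Let $p\ge2$, $q=p/2$, $\bar w=\min\{1,w/N\}$, and*

$$\epsilon_N=N^{-q}+\sum_{j\le k}\big[\mu_j(w_j\bar w_j)^q+\mu_j(w_j\bar w_j^{\,p-1})\big].$$

*For every Borel function $\psi:\mathbb R^n\to[0,1]$,*

$$\mathrm E|\eta_k^N(\psi)-\eta_k(\psi)|^p\le C\epsilon_N,\tag{14}$$

$$c\,\eta_k(\psi)-C\epsilon_N\le\mathrm E\,\eta_k^N(\psi)\le C\eta_k(\psi)+C\epsilon_N,\tag{15}$$

$$\mathrm E[\eta_k^N(\psi)^q]\le C\big(\eta_k(\psi)^q+\eta_k(\psi^{p-1})+\epsilon_N\big).\tag{16}$$

*If $a>1$ and $\mu_j(w_j^a)<\infty$ for all $j\le k$, then $\epsilon_N\le C(N^{-p/2}+N^{1-a})$.*

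*Proof.* The last claim follows from $\bar w^{\,r}\le(w/N)^{\min\{r,a-1\}}$ and $p-1\ge q\ge1$. We prove (14)–(16) together by induction. They are trivial for $k=0$.

Put $T\psi(x)=\mathrm E_x[w_k\psi(\tilde x_k)]$ and $\zeta=\eta_{k-1}(T1)$. Then $T1\le1$, $0<\zeta\le1$, and $\eta_{k-1}(T\psi)=\zeta\eta_k(\psi)$. The functions

$$\psi_1(x)=\mathrm E_x[w_k\bar w_k],\qquad\psi_2(x)=\mathrm E_x[w_k\bar w_k^{\,p-1}]$$

take values in $[0,1]$, and $\psi_1^{p-1}\le\psi_2$ by Jensen's inequality. So (15) and (16) at time $k-1$ give

$$\mathrm E[\eta_{k-1}^N(\psi_1)^q]+\mathrm E\,\eta_{k-1}^N(\psi_2)\le C\epsilon_N.\tag{17}$$

Let $\Gamma(\psi)=\sum_i\bar w_k^{(i)}\psi(\tilde x_k^{(i)})$, and condition on the particles at time $k-1$. The summands are then independent. Their second moments sum to at most $\eta_{k-1}^N(\psi_1)$, and their $p$th moments sum to at most $\eta_{k-1}^N(\psi_2)$. The conditional mean of $\Gamma(\psi)$ lies between $\eta_{k-1}^N(T\psi)-\eta_{k-1}^N(\psi_2)$ and $\eta_{k-1}^N(T\psi)$. By (13), (17) and (14) at time $k-1$,

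$$\mathrm E|\Gamma(\psi)-\zeta\eta_k(\psi)|^p\le C\epsilon_N.\tag{18}$$

Let $\Omega$ be the event that all $w_k^{(i)}\le N$ and $\zeta/2\le\Gamma(1)\le2$. The conditional probability that some weight exceeds $N$ is at most $\eta_{k-1}^N(\psi_2)$. Moreover, $\Gamma(1)\le2|\Gamma(1)-\zeta|^p$ when $\Gamma(1)>2$. Thus

$$\mathrm P(\Omega^c)+\mathrm E[\Gamma(1)1_{\Omega^c}]\le C\epsilon_N.$$

On $\Omega$ we have $\tilde\eta_k^N(\psi)=\Gamma(\psi)/\Gamma(1)$, so (18) gives (14) for $\tilde\eta_k^N$. On $\Omega$ we also have $\Gamma(\psi)/2\le\tilde\eta_k^N(\psi)\le2\Gamma(\psi)/\zeta$. The bounds on the conditional mean and (15) at time $k-1$ therefore give (15) for $\tilde\eta_k^N$.

Next, $\bar w^{\,q-1}\psi^q\le\bar w^{\,p-1}+\psi^{p-1}$, so the second inequality in (13) yields

$$\mathrm E[\Gamma(\psi)^q]\le C\,\mathrm E\big[\eta_{k-1}^N(T\psi)^q+\eta_{k-1}^N(\psi_2)+\eta_{k-1}^N(T(\psi^{p-1}))\big].$$

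Since $(T\psi)^{p-1}\le T(\psi^{p-1})$, the induction hypothesis gives (16) for $\tilde\eta_k^N$.

Finally, resampling preserves the conditional mean. By (13), its error has $p$th moment at most $CN^{-q}$. The conditional $q$th moment of $\eta_k^N(\psi)$ is at most

$$C\big(\tilde\eta_k^N(\psi)^q+N^{1-q}\tilde\eta_k^N(\psi)\big)\le C\big(\tilde\eta_k^N(\psi)^q+N^{-q}\big).$$

Hence all three bounds pass to $\eta_k^N$. □

**Lemma 7.** *We have $e_p(N)\ge N^{-p/2}$. If $a'>1$ and $\mu_j(w_j^{a'})<\infty$ for all $j<k$, then also*

$$e_p(N)\ge cN\mu_k(w_k>6N)-CN^{1-a'},\tag{19}$$

*and the last term is absent for $k=1$.*

*Proof.* Since $\eta_k$ has a density, there is a function $\phi$ with values $\pm1$ and $\eta_k(\phi)=0$. Given the weighted sample, the second moment of $\eta_k^N(\phi)$ is

$$\tilde\eta_k^N(\phi)^2+\big(1-\tilde\eta_k^N(\phi)^2\big)/N\ge1/N.$$

This proves the first claim.

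The events $\{w_k^{(i)}>6N,\ \sum_{l\ne i}w_k^{(l)}\le2N\}$ are disjoint, and $|\tilde\eta_k^N(\phi)|\ge1/2$ on each of them. We have $\mathrm E_xw_k\le1$. By conditional independence and Markov's inequality, their union therefore has probability at least $\frac12\mathrm E\,\eta_{k-1}^N(\psi)$, where $\psi(x)=N\,\mathrm P_x(w_k>6N)\le1$.

Bound this from below by (15) at time $k-1$, using Lemma 6 with the exponent $\max\{2,2(a'-1)\}$. For $k=1$ use $\eta_0^N=\eta_0$. By Jensen's inequality, resampling cannot decrease the $p$th moment of the error, and (19) follows. □

*Proof of Theorem 2.* Lemma 4 is the first half of (7). If $a>\alpha_k$, take paths with $G_k(\gamma)\to\infty$ and $A_k(\gamma)/G_k(\gamma)\to\theta_k<1-1/a$. Lemma 5 gives

$$\log\mu_k(w_k^a)\ge(a-1)G_k(\gamma)-aA_k(\gamma)-(a+1)\Delta,$$

which tends to infinity when $\varepsilon$ is small. This proves (7).

Lemma 6 now gives the upper bound on $e_p(N)$, and hence "$\ge$" in (8). When $\alpha=1$, that inequality follows from $e_p(N)\le2^p$.

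For "$\le$", the bound $p/2$ is in Lemma 7. If $\alpha<\infty$, let $k$ be the first index with $\alpha_k=\alpha$, and take $\alpha<a<a'<\min_{j<k}\alpha_j$. By (7), some moment of $w_k$ of order less than $a$ is infinite, so $N^a\mu_k(w_k>6N)$ is unbounded. By (19), $e_p(N)\ge N^{1-a}$ for infinitely many $N$. Let $a\downarrow\alpha$. □

## 5. ENSURING ASSUMPTION 3

Condition (6) follows from elementary energy estimates. If $x\cdot f(x,t)\le C(1+|x|^2)$, Grönwall's inequality gives

$$\max_t|\gamma(t)|^2\le C(1+A_k(\gamma)).\tag{20}$$

Thus $K=C(1+|x|^s)$ is allowed for any $s<2$.

If $x\cdot f(x,t)\le C-c|x|^{m+1}$ with $m\ge1$, then $\frac d{dt}|\gamma|^{m+1}\le C-c|\gamma|^{2m}+C|\dot\gamma-f|^2$. Hence

$$\max_t|\gamma(t)|^{m+1}+\int_0^{t_k}|\gamma|^{2m}dt\le C(1+A_k(\gamma)),\tag{21}$$

and any $s<m+1$ is allowed.

These estimates also give lower bounds on $\theta_k$. If $\frac12\int_{t_{k-1}}^{t_k}|v|^2dt\le h^2A_k(\gamma)+C$ along all paths, the triangle inequality gives $\theta_k\ge(1+h)^{-2}$. Every $h>0$ works when $f-g$ is bounded. The same is true when (21) holds with $m>1$ and $f-g$ has linear growth. In these cases, under the assumptions of Theorem 2, the Monte Carlo rate holds for every $p$.

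**The theorem is false for $\delta=0$.** Take $n=2$, $L=I$, $x_0=0$, $t_1=1$, $c_1=0$, $g=0$, and $f=-\nabla U$ with $U=x_1^2x_2^2/2$. By (20), condition (6) holds with $K=C(1+|x|^2)$ and $\delta=0$. Since $A_1(\gamma)\ge G_1(\gamma)+U(\gamma(1))$, we have $\alpha_1=\infty$. On the other hand, Itô's formula gives

$$\log w_1=-U(X(1))+\frac12\int_0^1\big(X_1^2+X_2^2-X_1^2X_2^4-X_1^4X_2^2\big)\,dt.$$

Let $\nu$ be the law of $dX_1=R\,dt+dB_1$, $dX_2=-R^2X_2\,dt+dB_2$. Then $\mathrm E_\nu X_2^2\le1/(2R^2)$, so

$$H(\nu\mid P_1)\le\tfrac34R^2,\qquad\mathrm E_\nu\log w_1\ge\big(\tfrac16-\tfrac1{20}\big)R^2-C.$$

Jensen's inequality gives $\log\mu_1(w_1^7)\ge R^2/15-C$ for all $R\ge1$. The seventh moment is therefore infinite.

**Transition densities do not determine the rate.** In [1] the moment condition is written both for the path weight, in its Eq. (30), and for the ratio of transition densities, in its Eqs. (10) and (27). Only the former suffices for Algorithm 1.

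To see this, take $n=2$, $L=I$, $x_0=0$, $t_k=k$, linear Gaussian measurements, $g=0$ and $f=2\pi Jx$, where $J$ is rotation by a right angle. Both transition kernels equal $\mathrm N(x,I)$, so their ratio is one. For $\gamma(t)=R\sin(\pi t)e^{2\pi tJ}(1,0)^T$, however,

$$A_1(\gamma)=\pi^2R^2/4+c_1(0),\qquad G_1(\gamma)=5\pi^2R^2/4.$$

Thus $\alpha_1\le5/4$, and the exponent in (8) is at most $1/4$.

## 6. EXAMPLE: DISSIPATIVE SUPERLINEAR MODELS

Let $F$ be a $C^1$ vector field, positively homogeneous of degree $m>1$, with $x\cdot F(x)<0$ for $x\ne0$. For a rectifiable curve $\sigma$ with initial point $\sigma(0)$, define the work and the weighted length

$$W(\sigma)=\int_\sigma F\cdot dx,\qquad\ell(\sigma)=\int_\sigma|F|\,|dx|.$$

The largest relative circulation of $F$ and its quasi-potential [17] are

$$\kappa=\sup_{\sigma\text{ closed},\ \ell(\sigma)>0}\frac{W(\sigma)}{\ell(\sigma)},\qquad V(z)=\inf_{\sigma\text{ from }0\text{ to }z}\big(\ell(\sigma)-W(\sigma)\big).$$

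Put $J_a=aW-\sqrt a\,\ell$ and

$$\alpha_*=\sup\{a\ge1:\ J_a(\sigma)\le V(\sigma(0))\text{ for all }\sigma\}.\tag{22}$$

In this section and the next, a *Lipschitz* drift is one that is globally Lipschitz in its space variables and bounded at the origin, uniformly in $t$.

**Theorem 8.** *Let $L=I$ and $M\ge2$. Suppose that $f(x,t)=F(x)+o(|x|^m)$ as $|x|\to\infty$, uniformly in $t$, and that $f$ is locally Lipschitz with $|f(0,t)|+|\nabla f(x,t)|\le C(1+|x|^m)$. Let $g$ be Lipschitz, and let each $c_k$ be locally Lipschitz with $|\nabla c_k|\le C(1+|x|)$. Then*

$$\alpha_1=\kappa^{-2},\qquad\alpha_k=\alpha_*\ \ (k\ge2),\qquad e_p(N)=N^{-\min\{p/2,\ \alpha_*-1\}+o(1)}.\tag{23}$$

*Moreover, $1<\alpha_*\le\min\{4,\kappa^{-2}\}$, and $\alpha_*=4$ if and only if $F$ is a gradient. Finally,*

$$\kappa=\min_U\ \operatorname*{ess\,sup}_{x}\frac{|F(x)+\nabla U(x)|}{|F(x)|},\tag{24}$$

*where $U$ ranges over locally Lipschitz functions.*

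Thus $\kappa$ is the relative distance from $F$ to the gradient fields. The exponents do not depend on the step lengths, the measurements, the lower-order terms of $f$, or the choice of the Lipschitz drift $g$.

*Proof.* Theorem 2 applies by (21), with $K=C(1+|x|^m)$. Along $\dot x=F(x)$ we have $\frac d{dt}|x|\le-c|F|$. Hence the flow line from any $z$ to the origin is rectifiable. On it $W=\ell$, and we denote the common value by $\ell_0(z)$. Appending this flow line to a curve cannot decrease $J_a$ for $a\ge1$.

*Step 1: reduction to the leading part.* Let $A^0,G^0$ be the actions with $(f,g,c_j)$ replaced by $(F,0,0)$. By (21), each of $\int|f-F|^2dt$, $\int|g|^2dt$ and $c_j(\gamma(t_j))$ is at most $\varepsilon A_k(\gamma)+C_\varepsilon$. Therefore, for every $\varepsilon>0$,

$$|A_k-A^0|+|G_k-G^0|\le\varepsilon(A_k+G_k)+C_\varepsilon.\tag{25}$$

Let $\sigma_1$ and $\sigma_2$ be the parts of $\gamma$ before and after $t_{k-1}$. Completing the squares gives

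$$\begin{aligned}(a-1)G^0-aA^0={}&J_a(\sigma_2)-(\ell-W)(\sigma_1)\\&-\frac12\int_0^{t_{k-1}}\big(|\dot\gamma|-|F|\big)^2dt-\frac12\int_{t_{k-1}}^{t_k}\big(|\dot\gamma|-\sqrt a|F|\big)^2dt.\end{aligned}\tag{26}$$

*Step 2: lower bounds on $\alpha_k$.* If $a$ satisfies the condition in (22), then

$$J_a(\sigma_2)\le V(\gamma(t_{k-1}))\le V(x_0)+(\ell-W)(\sigma_1),$$

so (26) is bounded above. If $k=1$ and $1<a\le\kappa^{-2}$, close $\sigma_2$ by the flow line to the origin and the segment from there to $x_0$. Since $J_a\le0$ on closed curves, (26) is again bounded above. In both cases (25) gives $\theta_k\ge1-1/a$. Hence $\alpha_k\ge\alpha_*$ and $\alpha_1\ge\kappa^{-2}$.

*Step 3: upper bounds on $\alpha_k$.* Let $k\ge2$ and $a>\alpha_*$. There are a curve $\sigma_1$ from $0$ to some $z$ and a curve $\sigma_2$ from $z$ such that $J_a(\sigma_2)>(\ell-W)(\sigma_1)$. We may assume that $\sigma_2$ ends at $0$. For $k=1$ and $a>\kappa^{-2}$, the same holds with $\sigma_1$ trivial: repeat a closed curve with $J_a>0$ many times and join it to the origin.

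Traverse $\sigma_1$ at speed $|F|+\varepsilon$ and then $\sigma_2$ at speed $\sqrt a|F|+\varepsilon$. This is an excursion $\sigma(t)$ of finite duration, for which the two integrals in (26) are $O(\varepsilon)$. For small $\varepsilon$, its actions $A_*,G_*$ thus satisfy $(a-1)G_*>aA_*$.

The rescaled excursion $R\sigma(R^{m-1}t)$ has actions $R^{m+1}A_*$ and $R^{m+1}G_*$, and its duration tends to zero as $R\to\infty$. Let $\gamma_R$ move linearly from $x_0$ to $0$ during $[0,t_1/2]$ and then rest at $0$ except for this excursion. Time the excursion so that its second part starts at $t_{k-1}$, or at $t_1/2$ if $k=1$. By (25),

$$A_k(\gamma_R)=(A_*+o(1))R^{m+1},\qquad G_k(\gamma_R)=(G_*+o(1))R^{m+1}.$$

Hence $\alpha_k<a$, which proves the first two formulas in (23). Since $R$ is a continuous parameter and $G_*<a(G_*-A_*)$, Lemma 5 also gives

$$\mu_k(w_k>t)\ge t^{-a}\quad\text{for all large }t.$$

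Repeating a closed curve in (22) shows that $\alpha_*\le\kappa^{-2}$, so $\alpha=\alpha_*$. Insert the tail bound into (19) at the first index with $\alpha_k=\alpha$. The lower bound in the proof of Theorem 2 then holds, up to a constant factor, for all large $N$. This proves the last formula in (23).

*Step 4: the range of $\alpha_*$.* Let $\Phi\ge0$ be $C^1$ with $\Phi(0)=0$. Integration along curves shows that

$$\begin{aligned}|F+\nabla\Phi|\le|F|\ &\Longrightarrow\ V\ge\Phi,\\|aF+\nabla\Phi|\le\sqrt a|F|\ &\Longrightarrow\ J_a(\sigma)\le\Phi(\sigma(0)).\end{aligned}\tag{27}$$

For $\Phi=\varepsilon|x|^{m+1}$ with small $\varepsilon$, homogeneity and dissipativity give $|F+\nabla\Phi|\le\kappa'|F|$ with $\kappa'<1$. Both conditions in (27) then hold for some $a>1$, so $\alpha_*>1$.

The reversed flow line gives $V\le2\ell_0$, while the flow line itself has $J_a=(a-\sqrt a)\ell_0$. Thus (22) requires $a-\sqrt a\le2$, that is, $a\le4$. If $F=-\nabla U$ with $U(0)=0$, then (27) applies with $\Phi=2U$ and $a=4$.

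Conversely, suppose that $\alpha_*=4$. The condition in (22) then holds at $a=4$ by continuity, so $V=2\ell_0$. Comparison along segments shows that $V$ is locally Lipschitz and that $|F+\nabla V|\le|F|$ wherever $V$ is differentiable. At such points, differentiating $V=2\ell_0$ along the flow gives $F\cdot\nabla V=-2|F|^2$. Together these force $\nabla V=-2F$ almost everywhere, so $F$ is a gradient.

*Step 5: duality.* We use the standard potential construction for Mañé's critical value (cf. [20]). If $|F+\nabla U|\le\kappa'|F|$ almost everywhere, then mollifying $U$ and integrating over closed curves gives $\kappa\le\kappa'$.

Conversely, let $U(z)$ be the supremum of $W-\kappa\ell$ over curves from $z$ to $0$. Closing these curves by a segment shows that $U$ is finite. For the segment $[z,z']$ we have

$$U(z)\ge(W-\kappa\ell)([z,z'])+U(z').$$

Hence $U$ is locally Lipschitz and $|F+\nabla U|\le\kappa|F|$ almost everywhere. □

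For the double-well drift $f(x)=x-x^3$, the Monte Carlo rate therefore holds for $2\le p<6$ and fails for $p>6$.

To see the effect of rotation, consider the Stuart–Landau oscillator on $\mathbb C\simeq\mathbb R^2$. It has $F(z)=-(1+i\omega)|z|^2z$ and an arbitrary linear part. Put $U=|z|^4/4$. Circles and (24) give $\kappa^2=\omega^2/(1+\omega^2)$.

Let $1\le a<\kappa^{-2}$ and $d=\sqrt{a(1+\omega^2)-a^2\omega^2}$. The two conditions in (27) hold with equality for $\Phi=2U$ and $\Phi=(a-d)U$, respectively. The resulting bounds are attained on the integral curves of $F+2\nabla U$ and $aF+(a-d)\nabla U$, which spiral out of and into the origin. So the condition in (22) reads $a-d\le2$. Since

$$(a-2)^2-d^2=(a-1)\big((1+\omega^2)a-4\big),$$

we obtain

$$\alpha_*=\begin{cases}4/(1+\omega^2),&|\omega|\le1,\\1+\omega^{-2},&|\omega|\ge1.\end{cases}$$

The mean square error $e_2(N)$ is thus of order $1/N$ for $|\omega|<1$, and it is $N^{-1/\omega^2+o(1)}$ for $|\omega|>1$.

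## 7. EXAMPLE: LORENZ MODELS

Now let $F$ be a homogeneous quadratic polynomial field with $x\cdot F=0$ and $\operatorname{div}F=0$. This includes the non-linearity $(0,-x_1x_3,x_1x_2)$ of the Lorenz-63 model and the non-linearity $F_i=(x_{i+1}-x_{i-2})x_{i-1}$ of the Lorenz-96 model with $n\ge4$.

**Theorem 9.** *Let $f=F+f_0$ and $g=\tilde F+g_0$, where $f_0,g_0$ are Lipschitz and $\tilde F\ne F$ is a homogeneous quadratic polynomial field, possibly zero, with $x\cdot\tilde F=0$. Let $L$ and $L^{-1}$ be bounded, and let each $c_k$ be locally Lipschitz with $|\nabla c_k|\le C(1+|x|)$. Then for every $p\ge2$ and all large $N$,*

$$e^{-C\sqrt{\log N}}\le e_p(N)\le e^{-c\sqrt{\log N}}.$$

*Proof.* The assumptions of Theorem 2 hold by (20), with $K=C(1+|x|)$. Let $Q$ be the path law of (1).

*Upper bound.* Under $Q$, the process $(1+|X|^2)^{1/2}$ has a bounded diffusion coefficient and a drift that is at most a constant times itself. By Grönwall's inequality, $\max_t|X(t)|$ has a Gaussian tail. Also, $\log z_j=\int v\cdot dB+\frac12\int|v|^2dt$ under $Q$, and $\int|v|^2dt\le C(1+\max_t|X|^4)$. The exponential martingale inequality gives

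$$Q(\log z_j>r)\le Q\Big(\int|v|^2dt>r\Big)+e^{-r/8}\le Ce^{-c\sqrt r}.$$

Hence

$$\mu_j(w_j\bar w_j)\le C\,\mathrm E_Q\min\{1,z_j/N\}\le CN^{-1/2}+C\,Q(z_j>\sqrt N)\le Ce^{-c\sqrt{\log N}}.$$

Since $\bar w^{\,p-1}\le\bar w$, Lemma 6 gives the upper bound.

*Lower bound.* We use only the first step. The flow $\varphi_\tau$ of $F$ preserves the unit ball and Lebesgue measure. By Birkhoff's theorem, there is a point $z$ in the ball at which the time average of $|(F-\tilde F)(\varphi_\tau z)|^2$ has a positive limit.

For $R\ge1$, let $\gamma_R$ move linearly from $x_0$ to $0$ during $[0,t_1/2]$, and continue it by

$$\gamma_R(t_1/2+t)=Rt\,\varphi_{Rt^2/2}(z),\qquad0\le t\le t_1/2.$$

On this part $\dot\gamma_R=F(\gamma_R)+R\varphi_{Rt^2/2}(z)$. Along $\gamma_R$, put $u_R=L^{-1}(\dot\gamma_R-f)$ and $v_R=L^{-1}(f-g)$. Then

$$|\gamma_R|+|u_R|\le CR,\qquad|v_R|\le CR^2.$$

Substituting $\tau=Rt^2/2$ over $t\in[t_1/4,t_1/2]$ shows that $\int|(F-\tilde F)(\gamma_R)|^2dt\ge cR^4$ for large $R$. Thus

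$$\Lambda_R=\int_0^{t_1}\big(v_R\cdot u_R+\tfrac12|v_R|^2\big)\,dt$$

is continuous in $R$ and is at least $cR^4$ for large $R$.

Let $\nu$ be the law (12) with $\gamma=\gamma_R$ and $\lambda=R^2$, and put $\hat u=L^{-1}(\dot\gamma_R-\lambda\xi-f(X,t))$. Under $\nu$,

$$\begin{aligned}\log w_1&=\int v\cdot dB+\int\big(v\cdot\hat u+\tfrac12|v|^2\big)\,dt-c_1(X(t_1)),\\ \log\Big(w_1\frac{dP_1}{d\nu}\Big)&=-\int\hat u\cdot dB-\frac12\int|\hat u|^2dt-c_1(X(t_1)).\end{aligned}$$

The Gaussian vector $\xi(t)$ is $O(1/R)$ in every $L_r(\nu)$. Both $v-v_R$ and $\hat u-u_R+\lambda L^{-1}\xi$ are bounded by $C(R+|\xi|)|\xi|$, so they are $O(1)$ in every $L_r(\nu)$, uniformly in $t$. In particular, $\hat u$ is $O(R)$.

By the stochastic Fubini theorem, $\lambda\int v_R\cdot L^{-1}\xi\,dt$ is a Wiener integral with integrand bounded by $C\sup_t|v_R|\le CR^2$. Also $\mathrm E_\nu c_1(X(t_1))\le CR^2$. Combining these estimates gives

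$$\mathrm E_\nu|\log w_1-\Lambda_R|+\mathrm E_\nu\Big|\log\Big(w_1\frac{dP_1}{d\nu}\Big)\Big|\le CR^2.$$

For a suitable $C_1$, both absolute values are at most $C_1R^2$ with $\nu$-probability at least $1/2$. Since $\mu_1=P_1$, it follows that

$$\mu_1\big(\log w_1\ge\Lambda_R-C_1R^2\big)\ge\tfrac12e^{-\Lambda_R-2C_1R^2}.$$

For large $N$, continuity lets us choose $R$ with $\Lambda_R-C_1R^2=\log(7N)$. Then $R^2\le C\sqrt{\log N}$ and

$$N\mu_1(w_1>6N)\ge\tfrac1{14}e^{-3C_1R^2}.$$

Lemma 7 completes the proof. □

The first step starts from a fixed point. The lower bound therefore applies to every importance drift that is affine in the state, with bounded coefficients, on that step. This includes the constant drifts considered in [1] and linearizations along a predicted trajectory.

## 8. CONCLUSION AND DISCUSSION

Under the assumptions of Theorem 2, the critical moment of the Girsanov weight and the $L_p$-convergence exponent of the filter are both determined by the action ratio (4). Neither transition densities nor moment bounds uniform in the starting point are needed.

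The examples show that the importance drift should reproduce the leading non-linearity of the model. For the dissipative models of Section 6, adding a Lipschitz correction to $f$ gives the Monte Carlo rate for every $p$. Replacing $f$ by a Lipschitz drift gives the exponent (23), however short the steps are. For the Lorenz models, that replacement rules out every polynomial rate.

We have not decided the boundary cases $a=\alpha_k$ and $p=2(\alpha-1)$. The constants depend on the horizon and on the measurements. The lower bounds come from rare events, and we have not estimated how large $N$ must be before they dominate the error. State-dependent or singular dispersion and time discretization are outside the present analysis.
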